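\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\Risk}{Risk}

\title{Guaranteed Synergy in Graph Fusion under Arbitrary Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much is gained by fusing graphs on a common vertex set when each graph follows a latent position model and nothing is assumed about their dependence. The setting is supervised, with constant signal-to-noise ratios $\lambda_1\ge\dots\ge\lambda_M$. For Gaussian positions and graphs on different density scales, we find the exact limiting minimax risk over all dependence structures, at every training fraction. A polynomial-time encoder embedding attains it, and gives the same guarantee for balanced block models. Fusion strictly beats the best single graph if and only if $\sqrt{\lambda_1}-\sqrt{\lambda_2}<1$. As the training fraction tends to zero, four individually useless graphs can be informative under every dependence structure, while three cannot. Arbitrarily many graphs of strength $\lambda$ are worth exactly one noisy observation per vertex with signal-to-noise ratio $\lambda+2\sqrt\lambda$. The proofs rest on the fact that random graphs on different density scales are asymptotically free however they are coupled.
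\end{abstract}

\section{Introduction}

A population is often observed through several graphs, such as hyperlinks and text similarity among the same articles, or two kinds of connection among the same neurons. These graphs may differ greatly in density. They are also dependent, because unrecorded features of the vertices affect all of them, and that dependence is much harder to model than any one graph.

Shen, Priebe, Larson and Trinh \cite{SPLT} concatenate the encoder embeddings \cite{GEE} of the graphs and establish a \emph{synergistic effect}: in the limit, an extra graph does not hurt vertex classification and may help. They make no assumption on the dependence between graphs. Their block probabilities are fixed as the number of vertices grows, so each embedding eventually separates two classes perfectly or not at all, and the dependence plays no role. This leaves open the case in which every graph is noisy. Can the errors of one graph be corrected by the others, whatever their dependence, and by how much?

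Existing sharp results assume that the graphs are independent given the labels. Signal-to-noise ratios then add, and the limits of estimation are known \cite{BR,MN,CNS,GHL}, extending the theory for one graph \cite{DAM}. Computational barriers appear when the number of graphs grows \cite{LZZ}. Results for dependent layers assume decaying correlation between layers \cite{BC} or independence across vertex pairs \cite{ADL}. Optimizing over all couplings with given marginals is how unique and synergistic information are defined in \cite{BROJA}. We know of no solution of that optimization for a network model.

In this paper we solve it. Theorems~\ref{t1} and~\ref{t2} give the minimax risk over all couplings, an embedding that attains it, and couplings under which nothing does better. Theorem~\ref{t3} is a necessary and sufficient condition for synergy, and Theorem~\ref{t4} gives closed forms for few labels and for many graphs. Theorem~\ref{t5} shows that no number of block model graphs of bounded strength, at any densities, can guarantee a vanishing classification error.

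It may seem that nothing could be guaranteed, since a coupling can force two graphs to give each vertex the same noisy vote. However, such agreement is a system of linear equations in the labels, and the equations are themselves informative. The coupling is also constrained: a sparse graph has too little entropy to affect more than a vanishing fraction of the edges of a much denser graph. This fixes the joint spectral behavior of the graphs outside a subspace of dimension $o(n)$, and the training labels suffice to learn the signal inside that subspace.

Several ingredients have precedents. Quadratic statistics of the labels are used for robust community detection in \cite{BMR}, and a small trusted sample resolves adversarial ambiguity in \cite{CSV}. Our iteration is a linear form of orthogonal approximate message passing \cite{MP}. Deducing freeness from small mutual information is in the spirit of orbital free entropy \cite{HMU}, and we do it with Marton's coupling \cite{Marton}. Other tools are credited where they are used. All theorem proofs are in the appendix.

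\section{Method}

\subsection{Main Algorithm}
Vertex $i$ has a position $X_i\in\RR^d$, which is the $i$th row of $X\in\RR^{n\times d}$. For labels $Y_i\in\{1,\dots,K\}$ we take $d=K-1$ and $X_i=v_{Y_i}$, where $v_1,\dots,v_K$ are the centered one-hot codes with $\langle v_k,v_l\rangle=K\,1(k=l)-1$. Each vertex is a training vertex independently with probability $\alpha$, and $D$ is the diagonal matrix of training indicators. Functions of a symmetric matrix act on its eigenvalues.

\begin{itemize}
\item \textbf{Input}: Adjacency matrices $A_1,\dots,A_M$ with densities $p_1,\dots,p_M$, and the training data $(D,DX)$. The tuning parameters are functions $f_m\ge0$, an integer $J$, and constants $\beta,\gamma,\varepsilon>0$, chosen in Section~\ref{sec:risk}.
\item \textbf{Step 1}: Standardize each graph by setting $S_m(i,i)=0$ and
\[
S_m(i,j)=\frac{A_m(i,j)-p_m}{\sqrt{np_m(1-p_m)}},\qquad i\ne j.
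\]
\item \textbf{Step 2}: Fuse the graphs into
\[
B=\min\Big\{1,\Big(\sum_{m}f_m(S_m)\Big)^{1/2}\Big\},\qquad P=I-B/\beta .
\]
\item \textbf{Step 3}: With $E=I-D/\alpha$, compute
\[
\cE=\sum_{j=0}^{J-1}(PE)^jB/\beta+(PE)^J,\qquad
\Omega=\frac{\EE_D[\cE^\top(I-D)\cE]}{1-\alpha}-\gamma B^2,
\]
where $\EE_D$ averages over the training set, so that $\Omega$ depends only on the graphs. Take the eigenvectors of $\Omega$ with eigenvalue above $2\varepsilon$. Apply to them the spectral projectors of $B$ for the intervals $[j\varepsilon,(j+1)\varepsilon)$, $j\ge0$. Let $\Pi$ be the orthogonal projector onto the span of the resulting vectors.
\item \textbf{Step 4}: Set $Z_0=\Pi DX/\alpha$, and for $j=0,\dots,J-1$ set
\[
Z_{j+1}=Z_0+P\big(Z_j-Z_0+D(X-Z_j)/\alpha\big).
\]
\item \textbf{Output}: The embedding $Z=Z_J\in\RR^{n\times d}$.
\end{itemize}
When $\Pi=0$, the first iterate $PDX/\alpha$ is an encoder embedding of the fused matrix $P$. Step 3 locates the few directions in which dependence between the graphs could mislead the iteration.

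\subsection{Subsequent Classification}
Let $\|\cdot\|$ be the Frobenius norm. We measure any estimator $Z$ by its error on the testing vertices,
\[
\Risk_n(Z)=\frac{\EE\|(I-D)(Z-X)\|^2}{(1-\alpha)nd}.
\]
Likewise, the classification error $L_n$ is the expected number of misclassified testing vertices divided by $(1-\alpha)n$. To classify vertex $i$, project $Z_i$ onto the convex hull of the codes, write the projection as $\sum_kq_kv_k$, and output class $k$ with probability $q_k$. Since $|Z_i-v_y|^2\ge K^2(1-q_y)^2/(K-1)$ for every $y$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{class}
L_n\le(1-1/K)\sqrt{\Risk_n(Z)} .
\end{equation}
Thus any risk below $1$ beats random guessing.

\subsection{Computational Complexity}
The algorithm uses $M+2$ eigendecompositions and one average over $D$. The averaged matrix is a polynomial of degree $2J+1$ in independent Bernoulli variables, so its mean takes $n^{O(J)}$ operations. The tuning parameters do not depend on $n$, and the running time is polynomial at any fixed accuracy. We have not tried to optimize it.

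\section{Theory under Arbitrary Dependence}

\subsection{The Latent Position Model}
Fix $M$, $d$, $\alpha\in(0,1)$ and $\lambda_1\ge\dots\ge\lambda_M>0$, with no $\lambda_m$ equal to the critical value $1$. The positions are drawn independently from a sub-Gaussian law $F$ with mean zero and identity covariance. Given $X$, each graph is undirected, has no loops, and has independent edges
\begin{equation}\label{model}
A_m(i,j)\sim\operatorname{Bernoulli}\Big(p_m+\sqrt{\lambda_mp_m(1-p_m)/n}\,\langle\bar X_i,\bar X_j\rangle\Big),\qquad i<j.
\end{equation}
Here $(\log n)^{13}\le np_m\le n/2$, and the truncation $\bar x=x\,1(|x|\le\log n)$ keeps the probabilities in $(0,1)$ for large $n$. When $F$ is uniform on $v_1,\dots,v_K$, this is the symmetric $K$-class stochastic block model, and $\lambda_m=1$ is its Kesten--Stigum threshold.

A \emph{coupling} is any joint law of $(X,A_1,\dots,A_M)$ under which every pair $(X,A_m)$ follows \eqref{model} exactly. An edge of one graph may depend on all the positions and on all edges of the other graphs. The training set is drawn independently of $(X,A_1,\dots,A_M)$, as in cross-validation.

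We call the densities \emph{separated} if, for any two graphs with densities $p\le p'$,
\[
p\log(1/p)=o(p').
\]
For example, $p_m=n^{-a_m}/2$ are separated for any distinct exponents $a_m\in[0,1)$.

\subsection{The Minimax Risk}\label{sec:risk}
Let $s_1,\dots,s_M$ be free standard semicircular variables with trace $\tau$, the limit of independent Wigner matrices with their normalized trace \cite{NS}. For a function $g$ of one variable, $\tau(g)$ is its integral against the semicircle law $\mathrm{sc}$ on $[-2,2]$. Put
\[
C_m(s)=\frac1{1+\lambda_m-\sqrt{\lambda_m}\,s},\qquad s\in[-2,2].
\]
Then $\tau(C_m)=\min(1,1/\lambda_m)$ and $\min C_m=(1+\sqrt{\lambda_m})^{-2}$. For nonnegative continuous functions $f=(f_1,\dots,f_M)$ on $[-2,2]$, define
\[
\ell(f)=\sum_m\tau(f_mC_m),\qquad h=\sum_mf_m(s_m),\qquad b=\min\{1,\sqrt h\},
\]
and
\begin{equation}\label{formula}
R_\alpha(\lambda_1,\dots,\lambda_M)=\frac{\alpha}{1-\alpha}\,\inf_f\frac{\ell(f)}{\alpha-\tau((1-b)^2)},
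\end{equation}
where the infimum is over all $f$ with positive denominator.

To tune the algorithm, take a nearly optimal $f$. Extend each $f_m$ to a bounded, continuous, nonnegative function on $\RR$ that vanishes at $\sqrt{\lambda_m}+1/\sqrt{\lambda_m}$ if $\lambda_m>1$. Set
\[
\beta=\tau(b),\qquad\gamma=\frac{\alpha}{(1-\alpha)\,(\alpha-\tau((1-b)^2))},
\]
and take $\varepsilon$ small and $J$ large.

\begin{theorem}\label{t1}
Let the densities be separated. For every $\delta>0$ there are tuning parameters, depending only on $\alpha,\lambda_1,\dots,\lambda_M,\delta$, such that for every $F$ the embedding satisfies
\[
\limsup_{n\to\infty}\ \sup_{\text{couplings}}\Risk_n(Z)\le R_\alpha+\delta .
\]
In the $K$-class block model, its classification error is therefore at most $(1-1/K)\sqrt{R_\alpha+\delta}+o(1)$ under every coupling.
\end{theorem}

\begin{theorem}\label{t2}
Let the densities be separated and $F=N(0,I_d)$. For every $\delta>0$ there are couplings under which every estimator, even one that knows the coupling, has risk at least $R_\alpha-\delta-o(1)$. Consequently,
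\[
\lim_{n\to\infty}\ \inf_Z\ \sup_{\text{couplings}}\Risk_n(Z)=R_\alpha(\lambda_1,\dots,\lambda_M).
\]
\end{theorem}

Gaussian positions are thus least favorable. Graphs of equal density are also covered. If $p_m=p_l$ and $\lambda_l\le\lambda_m$, we can generate $A_l$ by keeping each entry of $A_m$ with probability $\sqrt{\lambda_l/\lambda_m}$ and otherwise redrawing it from $\operatorname{Bernoulli}(p_m)$. So only the strongest graph at each density counts, and Theorem~\ref{t2} determines the minimax risk for $p_m=n^{-a_m}/2$ with arbitrary exponents in $[0,1)$.

\subsection{The Synergistic Effect}
Adding a graph never increases \eqref{formula}, because its function $f_m$ can be set to zero. The next theorem says when fusion improves on $R_\alpha(\lambda_1)$, which is the Bayes risk of the best single graph for Gaussian positions.

\begin{theorem}\label{t3}
For every $M\ge2$ and every $\alpha\in(0,1)$,
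\[
R_\alpha(\lambda_1,\dots,\lambda_M)<R_\alpha(\lambda_1)\quad\text{if and only if}\quad\sqrt{\lambda_1}-\sqrt{\lambda_2}<1 .
\]
\end{theorem}

The condition involves neither the training fraction nor the number of graphs. When it fails, all the weaker graphs can be made redundant at once.

\subsection{Few Labels and Many Graphs}
For $0<e\le\tau(C_1)$, let $\rho_{m,e}=\min(C_m,t_m)$, with the level $t_m$ chosen so that $\tau(\rho_{m,e})=e$. Define
\[
\psi_m(e)=1-\frac{\tau(\sqrt{\rho_{m,e}})^2}{e},\qquad
R_0=\max\Big\{e\le\tau(C_1):\ \sum_m\psi_m(e)\le1\Big\}.
\]
These quantities involve only one-dimensional integrals.

\begin{theorem}\label{t4}
For every $\alpha\in(0,1)$ we have $(1+\sqrt{\lambda_1})^{-2}\le R_\alpha\le R_0$, and $R_\alpha\to R_0$ as $\alpha\to0$. Moreover:
\begin{enumerate}
\item[(a)] If all $\lambda_m<1$, then $R_0<1$ if and only if $\sum_m\big(1-\tau(\sqrt{C_m})^2\big)>1$. This never holds for $M\le3$. It holds for $M=4$ when all $\lambda_m$ are close enough to $1$.
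\item[(b)] If all $\lambda_m=\lambda$, then $R_\alpha\to1/(1+\lambda+2\sqrt\lambda)$ as $M\to\infty$, uniformly in $\alpha$.
\end{enumerate}
\end{theorem}

The limit in (b) is the risk of estimating a Gaussian position from one Gaussian observation with signal-to-noise ratio $\lambda+2\sqrt\lambda$.

\section{Extension to General Densities}
The same signal-to-noise ratio limits classification in the block model. This direction needs no separation.

\begin{theorem}\label{t5}
Consider the $K$-class block model with any $M$, any $\alpha\in(0,1)$, and any densities allowed in \eqref{model}. Let $\omega>\lambda_1+2\sqrt{\lambda_1}$, and let $L^*(\omega)$ be the Bayes error for a uniform label $Y$ given $\sqrt\omega\,v_Y+N(0,I_{K-1})$. There are couplings under which every classifier satisfies
\[
\liminf_{n\to\infty}L_n\ge L^*(\omega).
\]
For $K=2$, the bound is $\operatorname{Prob}(N(0,1)>\sqrt\omega)$.
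\end{theorem}

This bound does not depend on $M$. For conditionally independent graphs of equal strength, the optimal error tends to zero as $M$ grows.

\section{Examples}

\subsection*{Example 1}
Take Gaussian positions, $\alpha=0.8$ as in five-fold validation, and graphs of strength $\lambda=1/4$ with separated densities. One graph has Bayes risk $0.827$ to three decimals, by \eqref{single} below. A second graph strictly lowers the risk under every coupling. As more graphs are added, the guaranteed risk tends to $4/9$.

\subsection*{Example 2}
Take two classes and all $\lambda_m<1$, so that no single graph reveals the classes without labels \cite{DAM}. Under the condition in Theorem~\ref{t4}(a), the embedding can be tuned to have error arbitrarily close to or below $\sqrt{R_0}/2<1/2$ under every coupling, however small $\alpha>0$ is. For small $\lambda_m$, each term of that condition is $\lambda_m/4+O(\lambda_m^2)$. So weak graphs with separated densities succeed once $\sum_m\lambda_m$ exceeds approximately $4$. For independent graphs the threshold is $1$ \cite{MN,GHL}.

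\section{Discussion}
Synergy between graphs from disparate sources does not require independence. It can be guaranteed from the marginal models alone, but the guaranteed gain saturates as graphs are added.

Three questions remain. First, the matching lower bound concerns squared error and Gaussian positions. For a given block model, Theorems~\ref{t1} and~\ref{t5} bound the minimax classification error from both sides, but do not determine it. Second, we do not know the minimax risk when two densities are neither equal nor separated, in which case the graphs can share a positive fraction of their edges. Third, our embedding uses the values of $p_m$ and $\lambda_m$ and is far slower than that of \cite{SPLT}. An adaptive version with nearly linear running time would be valuable.

\clearpage
\appendix
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Theorem Proofs}

We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $W_2$ for the quadratic Wasserstein distance. A \emph{white} array has independent $N(0,1)$ entries. The normalized quantities whose expectations we take have bounded higher moments, by Lemma~\ref{l1}(a), so convergence in probability gives convergence in mean.

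\subsection{Preliminaries}

Let $U_j$ be the orthonormal polynomials of the semicircle law, so that $sU_j=U_{j+1}+U_{j-1}$ with $U_0=1$ and $U_{-1}=0$. Let $\cA$ be the norm closure of the real polynomials in $s_1,\dots,s_M$. A \emph{word} is a possibly empty sequence $w=(m_1,j_1)\cdots(m_l,j_l)$ with $j_i\ge1$ and $m_i\ne m_{i+1}$. By freeness, the products $U_w=U_{j_1}(s_{m_1})\cdots U_{j_l}(s_{m_l})$ form an orthonormal basis of $L^2(\cA,\tau)$.

Let $\cH_m$ be the closed span of the $U_w$ for which $w$ does not start with graph $m$. Then $L^2(\cA,\tau)=L^2(\mathrm{sc})\otimes\cH_m$, and left multiplication by a function of $s_m$ acts on the first factor. Let $\tau_m:\cA\to C[-2,2]$ be the conditional expectation onto functions of $s_m$, which is a positive contraction. The factorization shows that, for orthogonal $y_i\in\cA\cap\cH_m$,
\begin{equation}\label{dens}
\xi=\sum_ig_i(s_m)y_i\quad\Longrightarrow\quad\tau_m(\xi\xi^*)=\sum_i\tau(y_iy_i^*)\,g_i^2 .
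\end{equation}

The first lemma concerns one graph, and we drop its index. Define the probability measure
\[
\nu=C\,d\mathrm{sc}+(1-1/\lambda)_+\,\delta_{\sqrt\lambda+1/\sqrt\lambda}.
\]
A \emph{filter} is a finite sum $g_0(S)X+\sum_{l\ge1}g_l(S)\zeta_l$, where the $g_l$ are bounded and continuous and the $\zeta_l$ are independent white $n\times d$ arrays, independent of $(X,A)$.

\begin{lemma}\label{l1}
\begin{enumerate}
\item[(a)] All moments of $\|S\|_\op$ are bounded. With probability tending to one, the spectrum of $S$ lies in $[-2-o(1),2+\sqrt\lambda+o(1)]$.
\item[(b)] Let $G$ be a finite tuple of filters. The empirical law of the rows of $(X,G)$ converges in $W_2$, in probability. In the limit, $x\sim F$ and each filter equals $(\int g_0\,d\nu)x$ plus noise, the noises being jointly centered Gaussian and independent of $x$. Two filters have cross moment
\[
\Big(\int g_0g_0'\,d\nu+\sum_{l\ge1}\tau(g_lg_l')\Big)I_d .
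\]
The measure $\nu$ has mean $\sqrt\lambda$ and variance $1$.
\item[(c)] Let $(X,T)$ have independent rows with this limit law. Then $(X,A,G)$ and $(X,T)$ can be realized with the same $X$ and with $\EE\|G-T\|^2=o(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use the following bound \cite[Section 4]{LHY}. If a symmetric matrix has independent centered entries bounded by $\sigma_*$, and its row sums of variances are at most $\sigma^2$, then its norm exceeds $2(1+\epsilon)\sigma+t$ with probability at most $n\exp(-c_\epsilon t^2/\sigma_*^2)$.

Generate $A$ and an Erd\H{o}s--R\'enyi graph of density $p$ from the same uniform variables, and let $W$ be the standardized matrix of the latter. It is independent of $X$, and $\|W\|_\op\le2+o(1)$. Given $X$, the matrix $S-W-\EE[S|X]$ has $\sigma^2=O(\log^2n/\sqrt{np})$ and $\sigma_*=O(1/\sqrt{np})$. Hence
\begin{equation}\label{spike}
\|S-W-\sqrt\lambda\,XX^\top/n\|_\op=o(1).
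\end{equation}
These bounds, and the equality $\bar X=X$, fail with probability smaller than every power of $1/n$. Since $\|S\|_\op\le n$ and $X^\top X/n\to I_d$ with bounded moments, (a) follows.

(b) The entries of $W$ are independent and centered, with variance $1/n$ off the diagonal and higher absolute moments $o(1/n)$. Apply the state evolution theorem \cite[Theorem 2.4]{WZF} to the recursion for $U_j(W)$, started in turn from each column of $X$ and of the $\zeta_l$. It states that the empirical law of the rows of any finite family of arrays $U_j(W)X$ and $U_j(W)\zeta_l$, $j\ge0$, converges in $W_2$ to a product law. The factor for $X$ itself is $F$, and all other factors are $N(0,I_d)$.

By \eqref{spike}, up to errors of norm $o(\sqrt n)$,
\[
S\,U_j(W)X=\big(U_{j+1}(W)+U_{j-1}(W)+\sqrt\lambda\,1(j=0)\big)X,
\]
and the same holds for $\zeta_l$ without the last term. So $S$ acts on the arrays $U_j(W)X$ as the Jacobi matrix of $\mathrm{sc}$ with $\sqrt\lambda$ added to its first diagonal entry. The spectral measure of that matrix has mean $\sqrt\lambda$, variance $1$, and Cauchy transform $g/(1-\sqrt\lambda g)$, where $g$ is the Cauchy transform of $\mathrm{sc}$. Inversion gives $\nu$. This proves (b) for polynomials, and the general case follows from (a) by uniform approximation.

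(c) Fix $\delta>0$. As in (b), approximate $G$ by polynomials in $W$ applied to $X$ and the $\zeta_l$. Then round the rows of $X$ to finitely many values, using cells with $F$-null boundaries, and call the result $X^\circ$. Let $G^\circ$ be the polynomial approximation with $X^\circ$ in place of $X$. Let $T^\circ$ be $T$ with $X^\circ$ in place of $X$ in its conditional mean. We can arrange that $\EE\|G-G^\circ\|^2+\EE\|T-T^\circ\|^2\le\delta n$ for large $n$.

Given $X$, the laws of $G^\circ$ and $T^\circ$ are invariant under the group of row permutations that fix $X^\circ$. By (b) and the law of large numbers within each cell, some random element $\pi$ of this group satisfies $\EE\|G-\pi T\|^2=o(n)$. Apply one independent uniform element of the group to both $G^\circ$ and $\pi T^\circ$. This couples the conditional laws of $G^\circ$ and $T^\circ$ at mean squared cost $O(\delta n)$. The triangle inequality gives $\EE\,W_2^2(\law(G|X),\law(T|X))=O(\delta n)$, and $\delta$ is arbitrary.
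\end{proof}

\begin{lemma}[Freeness under every coupling]\label{l2}
Let the densities be separated, and let $D'$ be an independent copy of $D$. Along any sequence of couplings, normalized traces of polynomials in $S_1,\dots,S_M,D,D'$ converge in probability. In the limit, the $S_m$ become $s_m$, and $D,D'$ become commuting independent projections of trace $\alpha$ whose algebra is free from $\cA$.
\end{lemma}

\begin{proof}
In this proof, number the graphs by increasing density, and let $\mathbb G_m$ be the Erd\H{o}s--R\'enyi law of density $p_m$. Convexity and the $\chi^2$ bound on each edge give $\KL(\law(A_m)\|\mathbb G_m)\le\lambda_mdn/2$. The mutual information between $A_m$ and the earlier graphs is at most their entropy. Hence
\[
k_m:=\EE\KL\big(\law(A_m|A_1,\dots,A_{m-1})\,\|\,\mathbb G_m\big)
=O\Big(n+n^2\sum_{l<m}p_l\log\frac1{p_l}\Big)=o(n^2p_m).
\]
Reveal the potential edges one at a time, graph by graph. Let $q_e$ be the conditional probability of edge $e$ given the earlier entries. With independent uniform variables $u_e$, set $A_m(e)=1(u_e\le q_e)$ and $A_m^\circ(e)=1(u_e\le p_m)$. The $A_m$ have the given joint law, and the $A_m^\circ$ are independent Erd\H{o}s--R\'enyi graphs.

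The Bernoulli divergence satisfies $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$, so $|q-p|\le\mathrm{kl}(q,p)+2\sqrt{p\,\mathrm{kl}(q,p)}$. By the chain rule and the Cauchy--Schwarz inequality, the expected number of pairs on which $A_m$ and $A_m^\circ$ differ is at most
\[
k_m+2\sqrt{n^2p_mk_m}=o(n^2p_m).
\]
Thus $\EE\|S_m-S_m^\circ\|^2=o(n)$. The operator norms are bounded with probability tending to one, so we may replace $S_m$ by $S_m^\circ$ in every normalized trace.

For the $S_m^\circ$, the claim is the asymptotic freeness of independent Wigner matrices and diagonal matrices. Its moment proof applies because the entries are centered, with variance $1/n$ and higher moments $o(1/n)$. Only closed walks that traverse each edge of a tree exactly twice contribute, and the variances of the traces vanish.
\end{proof}

By uniform approximation, Lemma~\ref{l2} extends to expressions that involve continuous functions of symmetric matrices.

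We next put \eqref{formula} in dual form. Call $c\in\cA$ \emph{admissible} if it is positive and invertible and $\tau_m(c)\le C_m$ for all $m$. For positive invertible $c$, define $\kappa=\kappa(c)>0$ and $\Phi(c)$ by
\[
\tau\Big(\frac c{c+\kappa}\Big)=\alpha,\qquad\Phi(c)=\frac{\alpha\kappa}{1-\alpha}.
\]
The functional $\Phi$ is norm continuous and monotone, and $\Phi(t)=t$ for scalars $t$. In the proof of Theorem~\ref{t2}, $c$ will be the covariance of the part of $X$ that the graphs leave undetermined.

\begin{lemma}\label{l3}
$R_\alpha=\sup\{\Phi(c):c\text{ admissible}\}$.
\end{lemma}

\begin{proof}
Let $c$ be admissible and $\kappa=\kappa(c)$, and take any $f$. Completing the square in $b$, and then using $b^2\le h$, gives
\[
\alpha=\tau\Big(\frac c{c+\kappa}\Big)\le\tau((1-b)^2)+\frac{\tau(b^2c)}\kappa\le\tau((1-b)^2)+\frac{\ell(f)}\kappa .
\]
Hence $\Phi(c)\le R_\alpha$.

For the converse, let $\kappa$ be the supremum of $\kappa(c)$ over admissible $c$. The concave functional $\Psi(c)=\tau(c/(c+\kappa))$ is at most $\alpha$ on admissible elements, and a small constant is strictly admissible. The Lagrange multiplier theorem \cite[Section 8.3]{Lu} gives finite nonnegative measures $\mu_m$ on $[-2,2]$ such that, for all positive invertible $c$,
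\begin{equation}\label{lag}
\Psi(c)-\frac1\kappa\sum_m\int\tau_m(c)\,d\mu_m\le\alpha-\frac{\ell_0}\kappa,\qquad\ell_0=\sum_m\int C_m\,d\mu_m .
\end{equation}
Taking $c$ to be a large constant shows that some $\mu_m\ne0$, so $\ell_0>0$.

We smooth these measures by the free Ornstein--Uhlenbeck semigroup $O_t$, which multiplies $U_w$ by $e^{-t(j_1+\dots+j_l)}$ \cite{Biane}. It is unital, completely positive and trace preserving, and it commutes with each $\tau_m$. On one variable it has a symmetric, continuous, strictly positive kernel with respect to $\mathrm{sc}$. Let $f_m$ be the density of $O_t\mu_m$. Jensen's operator inequality gives $\Psi(O_tc)\ge\Psi(c)$, so \eqref{lag} applied to $O_tc$ yields
\[
\Psi(c)-\tau(hc)/\kappa\le\alpha-\ell_0/\kappa .
\]
The element $h$ is invertible. Let $c$ decrease to $\kappa(h^{-1/2}-1)_+$. The left side tends to $\tau((1-b)^2)$, so the fraction inside the infimum in \eqref{formula} is at most $\kappa\,\ell(f)/\ell_0$. As $t\to0$, we have $O_tC_m\to C_m$ uniformly, and therefore $\ell(f)\to\ell_0$. Hence $R_\alpha\le\alpha\kappa/(1-\alpha)$.
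\end{proof}

For one graph, Lemma~\ref{l3} gives $R_\alpha(\lambda)=\Phi(C)$. The quantity $g=\tau((z-\sqrt\lambda s)^{-1})$ satisfies $1/g=z-\lambda g$, and it equals $\alpha\kappa$ at $z=1+\lambda+1/\kappa$. It follows that $R=R_\alpha(\lambda)$ is the root in $(0,1)$ of
\begin{equation}\label{single}
\lambda(1-\alpha)R^2-(1+\lambda)R+1=0 .
\end{equation}

\subsection{Proof of Theorem~\ref{t1}}
It suffices to consider an arbitrary sequence of couplings. Put $r=\frac{1-\alpha}\alpha\tau((1-b/\beta)^2)$. Since $(\beta-1+\alpha)^2\ge0$,
\[
\beta^2(1-r)=\frac{\beta^2-(1-\alpha)\tau(b^2)}\alpha\ge\frac{(1-\alpha)(\alpha-\tau((1-b)^2))}\alpha=\frac1\gamma .
\]
So $r<1$ and $\gamma_J:=\beta^{-2}\sum_{j<J}r^j\le\gamma$. Choose $J$ with $r^J\le\varepsilon$.

\emph{The projector $\Pi$ has rank $o(n)$.} Define
\[
\Theta(D)=\cE^\top(I-D)\cE/(1-\alpha)-\gamma_JB^2-r^JI,
\]
and consider its limit in Lemma~\ref{l2}, where $P$ and $E$ have trace zero. Call a product $a_0e_1a_1\cdots e_la_l$ \emph{mixed} if $l\ge1$, the $e_i$ are functions of $D$ with trace zero, the $a_i$ lie in $\cA$, and $a_1,\dots,a_{l-1}$ have trace zero.

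In $(EP)^i(I-D)(PE)^j$, split $I-D$ into its trace and its centered part. Then do the same to the middle factors $P^2$ and $E^2$ as they appear. Every centered part produces a mixed product, and $\tau(P^2)\tau(E^2)=r$. What remains is $(1-\alpha)r^j$ if $i=j$, and a mixed product otherwise. Thus $\Theta(D)$ is a sum of mixed products.

A mixed product in $D$ times a mixed product in $D'$ has trace zero. This follows from freeness, because a centered function of $D$ times any function of $D'$ is still centered. Lemma~\ref{l2} now gives
\[
\EE\|\EE_D\Theta(D)\|^2=\EE\tr(\Theta(D)\Theta(D'))=o(n).
\]
Since $\Omega\preceq\EE_D\Theta(D)+\varepsilon I$, the expected number of eigenvalues of $\Omega$ above $2\varepsilon$ is $o(n)$. The rank of $\Pi$ is at most $1+1/\varepsilon$ times that number.

\emph{The labels determine $\Pi X$.} The training set is independent of $(X,\Pi)$, so
\[
\EE\|Z_0-\Pi X\|^2=\frac{1-\alpha}\alpha\,\EE\sum_i\Pi(i,i)|X_i|^2=o(n).
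\]
Here we used the Cauchy--Schwarz inequality and $\sum_i\Pi(i,i)^2\le\operatorname{rank}\Pi$.

\emph{The risk.} Step 4 gives
\[
X-Z_{j+1}=B(X-Z_0)/\beta+PE(X-Z_j),
\]
and hence $X-Z=\cE(X-Z_0)$. The norm $\|\cE\|_\op$ is bounded by a constant. So we may replace $X-Z_0$ by $X^\perp=(I-\Pi)X$, which does not depend on $D$. Its columns are orthogonal to the eigenvectors selected in Step 3, and therefore
\[
\frac{\EE_D\|(I-D)\cE X^\perp\|^2}{1-\alpha}\le\gamma\|BX^\perp\|^2+2\varepsilon\|X\|^2 .
\]
Let $B_\varepsilon$ be $B$ with its eigenvalues rounded down to multiples of $\varepsilon$. It commutes with $\Pi$, so
\[
\|BX^\perp\|\le\|B_\varepsilon X\|+\varepsilon\|X\|\le\|BX\|+\varepsilon\|X\|.
\]
Finally, $\|BX\|^2\le\sum_m\langle X,f_m(S_m)X\rangle$. Each term involves only one graph, so its law does not depend on the coupling. Since $f_m$ vanishes at the atom of $\nu_m$, Lemma~\ref{l1}(b) shows that the sum has mean $nd(\ell(f)+o(1))$. We conclude that
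\[
\limsup_n\Risk_n(Z)\le\gamma\big(\sqrt{\ell(f)}+\varepsilon\big)^2+2\varepsilon .
\]
As $R_\alpha=\inf_f\gamma\,\ell(f)$, this is at most $R_\alpha+\delta$ for suitable $f$ and $\varepsilon$. The classification bound follows from \eqref{class}. \qed

\subsection{Proof of Theorem~\ref{t2}}
We will attach hidden attributes $T$ to the vertices and draw the graphs independently given $(X,T)$. Two lemmas about one graph allow us to do this while keeping its law exact.

For $y\in\RR^{n\times d}$, let $\Lambda(y)$ be the likelihood of $A$ given $X=y$, divided by its Erd\H{o}s--R\'enyi likelihood. Put
\[
\Delta(y)=\log\Lambda(y)-\tfrac12\sqrt\lambda\,\langle y,Sy\rangle+\tfrac12\lambda\|y\|^2 .
\]

\begin{lemma}\label{l4}
Let $y$ be random and depend on $A$ in any way. Suppose that $\|y\|^2/n$ has bounded moments, and that the empirical law of the rows of $y$ converges in $W_2$, in probability, to a law with second moment $I_d$. Then $\EE\Delta(y)=\lambda dn/4+o(n)$.
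\end{lemma}

\begin{proof}
By \eqref{model}, $\Lambda(y)=\prod_{i<j}(1+t_{ij})$, where $t_{ij}=\sqrt\lambda\,S(i,j)\langle\bar y_i,\bar y_j\rangle$ tends to zero uniformly. We have
\[
\sum_{i<j}|t_{ij}|^3=O\big(n\|S\|_\op^2\log^6n/\sqrt{np}\big).
\]
For $i\ne j$ there is the identity
\[
S(i,j)^2=\frac1n+\frac{(1-2p)S(i,j)}{\sqrt{np(1-p)}},
\]
and $|\sum_{i,j}S(i,j)\langle\bar y_i,\bar y_j\rangle^2|\le n\|S\|_\op\log^4n$. Expanding the logarithm to second order gives, in probability,
\[
\log\Lambda(y)=\tfrac12\sqrt\lambda\,\langle\bar y,S\bar y\rangle-\frac\lambda{4n}\|\bar y^\top\bar y\|^2+o(n).
\]
Convergence in $W_2$ gives $\|y-\bar y\|^2=o(n)$ and $\bar y^\top\bar y/n\to I_d$. So $\Delta(y)/n\to\lambda d/4$ in probability. The same estimates bound the moments of $\Delta(y)/n$.
\end{proof}

In the next lemma, vector-valued and matrix-valued functions are applied to $S$ entry by entry.

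\begin{lemma}\label{l5}
Let $G=u(S)X+\Sigma^{1/2}(S)\zeta$ be a tuple of filters, where $u$ and $\Sigma$ are bounded and continuous and $\Sigma$ is uniformly positive definite. There is a law of $(X,A,T)$ with the following properties.
\begin{enumerate}
\item[(a)] The pair $(X,A)$ follows \eqref{model}. The rows of $(X,T)$ are independent with the limit law of Lemma~\ref{l1}(b). The array $G$ can be realized with $\EE\|T-G\|^2=o(n)$.
\item[(b)] Let $(H,V)$ be an invertible linear function of $(X,T)$. Suppose that, when $T$ is replaced by $G$, the law of $H$ given $(A,V)$ is proportional to $e^{\Delta'(X)}\pi(dH)$. Here $\Delta'$ may depend on $A$, and $\pi$ is a probability measure depending on $(A,V)$. Then
\[
\EE\KL(\law(H|A,V)\,\|\,\pi)\le\EE\Delta'(X)-\EE\Delta'(X')+o(n),
\]
where $X'$ is computed from $V$ and a fresh draw of $H$ from $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
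Choose $\eta>0$ with $\Sigma\succeq2\eta I$. Realize $G=G^0+\sqrt\eta\,\zeta'$, where $G^0$ has $\Sigma-\eta I$ in place of $\Sigma$ and $\zeta'$ is white and independent. Obtain $T^0$ from $G^0$ by Lemma~\ref{l1}(c), and set $T=T^0+\sqrt\eta\,\zeta'$. This proves (a). By convexity,
\[
\KL(\law(X,A,T)\,\|\,\law(X,A,G))\le\EE\|T^0-G^0\|^2/(2\eta)=o(n).
\]
By the chain rule, the same bound holds for the expected divergence between the two conditional laws of $H$. The left side in (b) is that divergence plus $\EE[\Delta'(X)-\log\int e^{\Delta'}d\pi]$. Jensen's inequality gives $\log\int e^{\Delta'}d\pi\ge\int\Delta'\,d\pi$, which proves (b).
\end{proof}

We now prove the theorem in four steps.

\medskip\noindent\emph{Step 1: the hidden attributes.} Take a nearly optimal admissible element in Lemma~\ref{l3}, shrink it slightly, subtract a small constant $\epsilon>0$, and approximate the square root of the result by a polynomial. We obtain
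\[
c=\epsilon+\xi\xi^*,\qquad\xi=\sum_wa_wU_w,
\]
with $\Phi(c)>R_\alpha-\delta$ and $\tau_m(c)<C_m$ on $[-2,2]$ for all $m$. The sum runs over a finite set of words, which we take to be closed under deleting the first letter. Add one more index $*$ with $a_*=\sqrt\epsilon$, and let $a$ be the vector of all coefficients.

Extend each $U_j$ from $[-2,2]$ to $\RR$ continuously, as a constant on each side. For $\sigma\in(0,1)$ and white $n\times d$ arrays $\zeta_w$, consider the recursion
\begin{equation}\label{rec}
T_\emptyset=\zeta_\emptyset,\qquad T_*=\zeta_*,\qquad
T_{(m,j)w}=\sqrt{1-\sigma^2}\,U_j(S_m)T_w+\sigma\zeta_{(m,j)w}.
\end{equation}
For fixed graphs, let $\pi$ be the density of $T=(T_w)$ under \eqref{rec}. Let $\pi_m$ be its density when \eqref{rec} is used only for words that start with graph $m$, all other $T_w$ being white. Let $\phi$ be the white density. Each nonempty word starts with exactly one graph, so
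\begin{equation}\label{prod}
\frac\pi\phi=\prod_m\frac{\pi_m}\phi .
\end{equation}

Under $\pi_m$, each of the $d$ columns of $T$ has covariance $\Gamma_m(S_m)$, where $\Gamma_m$ is a bounded, continuous and uniformly positive definite matrix function. Orthonormality of the $U_j$ gives $\tau(\Gamma_m)=I$. By \eqref{dens}, $a^\top\Gamma_ma\to\tau_m(c)$ uniformly as $\sigma\to0$.

Under $\pi$ we can write $a^\top T=\sum_wa_wT_w=\Xi\zeta$, where the matrix $\Xi$ has bounded norm and $\Xi\Xi^\top\succeq\epsilon I$. Replacing each $S_m$ by $s_m$ in $\Xi\Xi^\top$ gives an element $c_\sigma\in\cA$, and $c_\sigma\to c$ as $\sigma\to0$. Fix $\sigma$ so small that $\Phi(c_\sigma)>R_\alpha-\delta$ and $a^\top\Gamma_ma<C_m$ for all $m$.

\medskip\noindent\emph{Step 2: one graph.} Drop the index $m$, except on $\pi_m$. Let $\rho=a^\top\Gamma a$ and $Q(s)=1+\lambda-\sqrt\lambda s$, and let $q$ be $Q$ clipped to $[0,(1+\sqrt\lambda)^2]$. Then
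\[
q=Q\text{ on the support of }\nu,\qquad q\,d\nu=d\mathrm{sc},\qquad\sup_\RR\rho q<1 .
\]
Apply Lemma~\ref{l5} with
\[
u=q\Gamma a,\qquad\Sigma=\Gamma-q\Gamma aa^\top\Gamma\succeq(1-\rho q)\Gamma .
\]
We have $\int u\,d\nu=a$ and $\int uu^\top d\nu+\tau(\Sigma)=I$. Since $F$ is Gaussian, it follows that $T$ is white and independent of $V=X-a^\top T$. In particular, the law of $(X,T)$ is the same for all $M$ graphs.

The law of $X$ given $A$ has density proportional to $\exp(-\frac12\langle X,q(S)X\rangle+\Delta'(X))$, where
\[
\Delta'(y)=\Delta(y)+\tfrac12\langle y,(q-Q)(S)y\rangle .
\]
With $k=q/(1-\rho q)$ we have $\Sigma^{-1}=\Gamma^{-1}+kaa^\top$ and $\Sigma^{-1}u=ka$. For a scalar $x$ and a vector $g$, these give the identity
\[
qx^2+(g-ux)^\top\Sigma^{-1}(g-ux)=g^\top\Gamma^{-1}g+k(x-a^\top g)^2 .
\]
Apply it in an eigenbasis of $S$. It shows that the hypothesis of Lemma~\ref{l5}(b) holds with $H=T$ and the measure $\pi_m$.

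By Lemma~\ref{l5}(a), the resampled array $X'$ is within $o(\sqrt n)$, in mean square, of the filter
\[
X-a^\top G+a^\top\Gamma^{1/2}(S)\zeta'',
\]
where $\zeta''$ is white and independent. For this filter, $g_0=1-\rho q$ and $\sum_{l\ge1}g_l^2=2\rho-q\rho^2$. Therefore
\[
g_0^2\,d\nu+\sum_{l\ge1}g_l^2\,d\mathrm{sc}=d\nu .
\]
By Lemma~\ref{l1}, both $y=X$ and $y=X'$ satisfy the hypothesis of Lemma~\ref{l4}, and both have $\langle y,(q-Q)(S)y\rangle/(nd)\to\int(q-Q)\,d\nu=0$. Lemma~\ref{l5}(b) now gives
\begin{equation}\label{one}
\EE\KL(\law(T|A_m,V)\,\|\,\pi_m)=o(n).
\end{equation}

\medskip\noindent\emph{Step 3: the coupling.} Draw $(X,T)$ from the common law in Step 2. Then draw the graphs independently from their conditional laws given $(X,T)$. Each pair $(X,A_m)$ follows \eqref{model} exactly.

Write $\mathbf A=(A_1,\dots,A_M)$, and let $\mathrm p$ denote densities and probability mass functions. Since $T$ is white and independent of $V$, Bayes' rule and \eqref{prod} give
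\[
\frac{\mathrm p(T|\mathbf A,V)}{\pi(T)}=\prod_m\frac{\mathrm p(T|A_m,V)}{\pi_m(T)}\cdot\frac{\prod_m\mathrm p(A_m|V)}{\mathrm p(\mathbf A|V)} .
\]
The logarithm of the last factor has nonpositive mean. By \eqref{one},
\begin{equation}\label{all}
\EE\KL(\law(T|\mathbf A,V)\,\|\,\pi)=o(n).
\end{equation}

\medskip\noindent\emph{Step 4: the Bayes risk.} Under this coupling, define $\zeta$ from $(T,\mathbf A)$ by inverting \eqref{rec}, so that $X=V+\Xi\zeta$. Let $\Pi'$ be the projector onto the row space of $D\Xi$. Reveal $V$ and $\Pi'\zeta$ to the estimator, along with $\mathbf A$ and $D$. These determine $DX$, so revealing them can only lower the Bayes risk.

By \eqref{all} and the chain rule, the conditional law of $(I-\Pi')\zeta$ has expected divergence $o(n)$ from the standard Gaussian law on its subspace. Talagrand's inequality $W_2^2\le2\KL$ \cite{Tal} gives the same bound in $W_2^2$. The square root of the total variance is $1$-Lipschitz in $W_2$, and $\Xi$ has bounded norm. Hence every estimator satisfies
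\[
\EE\|(I-D)(Z-X)\|^2\ge d\,\EE\tr\big(\Xi(I-\Pi')\Xi^\top\big)-o(n).
\]
By the Schur complement formula, the trace on the right is that of the inverse of the testing block of $(\Xi\Xi^\top)^{-1}$. By Lemma~\ref{l2}, it equals $n(1-\alpha)(\varphi+o(1))$. Here $\varphi$ is the normalized trace of the inverse of the compression of $c_\sigma^{-1}$ by a free projection of trace $t=1-\alpha$.

Such a compression changes the $R$-transform from $\mathcal R(z)$ to $\mathcal R(tz)$ \cite[Lecture 14]{NS}. So its Cauchy transform $g$ satisfies
\[
t\,g(z)=\tau\Big(\Big(z+\frac\alpha{t\,g(z)}-c_\sigma^{-1}\Big)^{-1}\Big)
\]
for large negative $z$. Both sides are analytic on $(-\infty,0]$, where $g<0$, so the identity holds at $z=0$. Substitute $g(0)=-\varphi$ and $\kappa=t\varphi/\alpha$. The identity becomes $\alpha=\tau(c_\sigma/(c_\sigma+\kappa))$, so $\varphi=\Phi(c_\sigma)>R_\alpha-\delta$. Together with Theorem~\ref{t1}, this also gives the minimax limit. \qed

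\subsection{Proof of Theorem~\ref{t3}}
Suppose that $\sqrt{\lambda_1}\ge1+\sqrt{\lambda_2}$. The element $c=C_1(s_1)$ is admissible, because for $m\ge2$,
\[
\tau_m(c)=\tau(C_1)=1/\lambda_1\le(1+\sqrt{\lambda_m})^{-2}\le C_m .
\]
Lemma~\ref{l3} gives $R_\alpha(\lambda_1,\dots,\lambda_M)\ge\Phi(C_1)=R_\alpha(\lambda_1)$.

Now suppose that $\sqrt{\lambda_1}<1+\sqrt{\lambda_2}$. Then $\min C_2<\tau(C_1)$, so there is a continuous $g\ge0$ with $\tau(g)=1$ and $\tau(gC_2)<\tau(C_1)$. Let $\kappa=\kappa(C_1)$ and $b_1=\kappa/(C_1+\kappa)$. Since $\tau(1-b_1)=\alpha$,
\[
\tau(b_1^2C_1)=\kappa\,\tau(b_1(1-b_1))=\kappa\,\big(\alpha-\tau((1-b_1)^2)\big).
\]
So $f=(b_1^2,0,\dots,0)$ gives the value $R_\alpha(\lambda_1)$ in \eqref{formula}.

Perturb this to $f_1=b_1^2-t$ and $f_2=tg$, with $t>0$ small. The numerator falls by $t(\tau(C_1)-\tau(gC_2))>0$. The element $h=b_1^2(s_1)+t(g(s_2)-1)$ has spectrum in a compact subset of $(0,1)$, where $\chi(z)=(1-\sqrt z)^2$ is analytic. By freeness, the derivative of $\tau(\chi(h))$ at $t=0$ is
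\[
\tau\big(\chi'(b_1^2(s_1))\,(g(s_2)-1)\big)=0 .
\]
The denominator therefore changes by $O(t^2)$, and the ratio strictly decreases for small $t$. \qed

\subsection{Proof of Theorem~\ref{t4}}
The constant $(1+\sqrt{\lambda_1})^{-2}$ is admissible, which gives the first inequality. Write $e=R_0$, $\rho_m=\rho_{m,e}$, $\psi_m=\psi_m(e)$ and $a_m=\tau(\sqrt{\rho_m})$. Put $g_m=\sqrt{\rho_m}/a_m$, so that $\tau(g_m)=1$.

\medskip\noindent\emph{The bound $R_\alpha\le R_0$.} It suffices to find $f$ and $\theta>0$ with $h\ge\theta$ and $\ell(f)=\theta e$. Indeed, we can rescale $f$ so that $\theta=(1-\alpha)^2$. Then $0\le1-b\le\alpha$, and \eqref{formula} gives $R_\alpha\le e$.

If $e=\tau(C_1)$, take $f=(1,0,\dots,0)$. Otherwise $\sum_m\psi_m=1$ by continuity, which means that $\sum_ma_m^2=(M-1)e$. We use the following inequality, of a kind familiar from norm computations for free operators \cite{Lehner}:
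\begin{equation}\label{freeineq}
\sum_mg_m(s_m)^{-1}\ge M-1 .
\end{equation}
To prove it, note that $\tau(y)^2\le\tau(y^2/g_m)$ for $y\in L^2(\mathrm{sc})$, by the Cauchy--Schwarz inequality. So $g_m(s_m)^{-1}$ dominates the projector onto $\cH_m$. The complements of the spaces $\cH_m$ are mutually orthogonal, so these projectors sum to at least $M-1$.

Take $f_m=1/g_m-a_m/\sqrt{t_m}$. This is nonnegative and vanishes wherever $\rho_m\ne C_m$. By \eqref{freeineq}, $h\ge\theta:=M-1-\sum_ma_m/\sqrt{t_m}$. Also
\[
\ell(f)=\sum_m\tau(f_m\rho_m)=\sum_m\big(a_m^2-e\,a_m/\sqrt{t_m}\big)=\theta e .
\]
Some $\psi_m$ is positive, so $f\ne0$ and $\theta>0$.

\medskip\noindent\emph{The limit $\alpha\to0$.} For fixed $c$ we have $\Phi(c)\to\tau(c)$ as $\alpha\to0$. By Lemma~\ref{l3}, it suffices to find admissible elements with trace close to $e$.

Put $y_m=g_m(s_m)-1$, so that $\tau(y_m)=0$ and $\tau(y_m^2)=\psi_m/(1-\psi_m)$. Let $\xi_N$ be the sum of all products $y_{m_1}\cdots y_{m_l}$ with $0\le l\le N$ and $m_i\ne m_{i+1}$. These products are orthogonal. Let $w_l$ be the total squared norm of those of length $l$, and $w_{l,m}$ the part that starts with $y_m$. For $l\ge1$,
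\[
w_{l+1,m}=\frac{\psi_m}{1-\psi_m}\sum_{m'\ne m}w_{l,m'} .
\]
Since $\sum_m\psi_m\le1$, induction gives $w_{l,m}\le\psi_m\max_{m'}(1-\psi_{m'})^{-1}$. Thus $w_l$ is bounded, and $w_N/\sum_{l\le N}w_l\to0$ whether or not the series converges.

By \eqref{dens}, $\tau_m(\xi_N\xi_N^*)$ is a multiple of $g_m^2$ plus a constant in $[0,w_N]$. Hence $c_N=e\,\xi_N\xi_N^*/\tau(\xi_N\xi_N^*)$ satisfies $\tau_m(c_N)\to\rho_m\le C_m$ uniformly. Shrinking $c_N$ slightly and adding a small constant gives admissible elements with trace arbitrarily close to $e$.

\medskip\noindent\emph{Part (a).} Here $\tau(C_m)=1$ and $\rho_{m,1}=C_m$, so the criterion follows from the definition of $R_0$. If $y$ is uniform on the unit sphere of $\RR^4$, then twice its first coordinate has law $\mathrm{sc}$. So $\tau(\sqrt{C_m})$ is the mean of $|v-\sqrt{\lambda_m}\,y|^{-1}$ for a fixed unit vector $v$. The function $|\cdot|^{-1}$ is superharmonic on $\RR^4$, so this mean is nonincreasing in $\lambda_m$. Its limit as $\lambda_m\uparrow1$ is
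\[
\frac1{2\pi}\int_{-2}^2\sqrt{2+s}\,ds=\frac8{3\pi}.
\]
Each term of the criterion is therefore at most $1-64/(9\pi^2)=0.279\ldots$, and tends to this value as $\lambda_m\uparrow1$. The value lies strictly between $1/4$ and $1/3$.

\medskip\noindent\emph{Part (b).} We have $\psi_1(R_0)\le1/M$. The function $\psi_1$ is continuous, and it is positive for $e>\min C_1$ because $\rho_{1,e}$ is then not constant. Hence $R_0\to\min C_1=(1+\sqrt\lambda)^{-2}$, and the two bounds on $R_\alpha$ meet. \qed

\subsection{Proof of Theorem~\ref{t5}}
We remove the interactions in the posterior by a Gaussian auxiliary field, as is done for spin systems in \cite{BB}.

For one graph, let $u(s)=\omega-\lambda+\sqrt\lambda\,s$ on a small neighborhood of $[-2,2+\sqrt\lambda]$. This is positive because $\omega>\lambda+2\sqrt\lambda$. Extend $u$ to a continuous function on $\RR$ that is bounded above and away from zero, and apply Lemma~\ref{l5} with $\Sigma=u$. By Lemma~\ref{l1}(b),
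\[
\int u\,d\nu=\omega,\qquad\int u^2\,d\nu+\tau(u)=\omega^2+\omega .
\]
So $T=\omega X+\sqrt\omega\,\zeta$ with $\zeta$ white and independent of $X$. This law is the same for every graph.

Given $(A,G)$, the law of $X$ is proportional to
\[
\Lambda(X)\,e^{\langle G,X\rangle-\langle X,u(S)X\rangle/2}\,F^{\otimes n}(dX)
=e^{\Delta'(X)}\,e^{\langle G,X\rangle-\omega\|X\|^2/2}\,F^{\otimes n}(dX).
\]
Here $\Delta'=\Delta$ whenever the spectrum of $S$ lies in the chosen neighborhood, which has probability tending to one. Apply Lemma~\ref{l5}(b) with $H=X$, $V=T$ and $\pi=\law(X|T)$. The resampled array $X'$ again has independent rows with law $F$. Lemma~\ref{l4} therefore shows that the conditional mutual information satisfies $I(X;A_m|T)=o(n)$.

Draw $(X,T)$, and then draw the graphs independently given $(X,T)$. This is a coupling, and
\[
I(X;\mathbf A|T)\le\sum_mI(X;A_m|T)=o(n).
\]
The rows of $X$ are independent given $T$. So for every fixed training set,
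\[
\sum_{i\text{ testing}}I(X_i;\mathbf A,DX\,|\,T)\le I(X;\mathbf A|T)=o(n).
\]
By Pinsker's inequality, the posterior of $Y_i$ given $(T,\mathbf A,DX)$ differs from its posterior given $T_i$ by $o(1)$ in total variation, on average over testing vertices. Even a classifier that is given $T$ thus has error at least $L^*(\omega)-o(1)$. \qed

\end{document}
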